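# How Much Must Gradient Shrinkage Slow Down Low-Precision Training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-precision arithmetic can be modeled as multiplying each stochastic gradient by an unknown factor $q_k\in[q,1]$ and adding rounding noise. Yun (2025) proved that SGD converges in this model, with a sample bound $1/q^2$ times larger than in full precision. We determine how much of this slowdown is unavoidable. At high accuracy the optimal factor is $1/q^2$ for rounding noise, but only $1/q$ for sampling noise. At a relative accuracy $\delta\ge q^2$, with i.i.d. samples and small rounding noise, the optimal factor is $\exp\Theta\big(\sqrt{\ln(1/q)\ln(1/\delta)}\big)$. For fixed $\delta$, this grows more slowly than every power of $1/q$ and faster than every power of $\ln(1/q)$. If only the conditional moments of the noise are controlled, the slowdown remains polynomial. The upper bounds are dimension-free, and the lower bounds hold for all randomized algorithms in dimension one.

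## 1 Introduction

Large models are commonly trained with gradients stored in short number formats. Yun [1] describes the resulting distortion by
$$\tilde g_k=q_k\,g_k+\varepsilon_k,\qquad q_k\in[q,1],$$
where $g_k$ is a stochastic gradient and $\varepsilon_k$ is rounding noise. For smooth, strongly convex objectives, the diminishing-stepsize theorem of [1] gives a sample bound proportional to $1/q^2$. The remedy proposed there is a larger stepsize. This leaves open whether the slowdown is caused by the proof, by SGD, or by a loss of information.

A known constant factor could be divided out. Without noise, normalization would remove even a varying factor. The difficulty arises when varying factors meet sampling noise, because a small observation may be either a small sample or a strongly shrunk one. Normalizing each sample changes the mean, while summing the samples lets a few unshrunk ones dominate.

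**Our contribution.** We prove upper and lower bounds on the number of shrunk gradients that the best algorithm needs. Theorem 1 treats the conditional moment assumptions used in standard SGD proofs. It reduces the price of sampling noise from $1/q^2$ to $1/q$ and shows that this is essentially optimal. Theorem 2, the main result, adds the assumption that the samples are i.i.d., which is part of the setup of [1] but is not needed in its proofs.

> *With i.i.d. samples, fixed accuracy and small rounding noise, the unavoidable price of shrinkage is $\exp\Theta(\sqrt{\ln(1/q)})$.*

Shrinkage therefore separates i.i.d. noise from martingale-difference noise, although the two have the same minimax rate in full precision.

## 2 Related Works

The analysis in [1] follows Bottou, Curtis and Nocedal [2]. Ajalloeian and Stich [3] give SGD upper bounds for general biased gradients. Hazan, Levy and Shalev-Shwartz [4] study normalized minibatch steps, which our algorithms also use.

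**Lower bounds for inexact gradients.** Kim [5] proves lower bounds for bit-constrained stochastic optimization. Zhang et al. [6] and Wang and Mahoney [7] derive scaling laws for quantized SGD. Vasin and Gasnikov [8] bound the condition-number dependence of linear-span methods under deterministic relative errors. These models differ from an unknown scalar factor on each noisy sample. We know of no earlier minimax characterization for that model.

**Sources of the techniques.** Mellin transforms are standard for multiplicative errors with a known law [9]. Our factors are unknown and adaptive, and we eliminate them with the cross-relation idea from blind channel identification [10]. Propagating smallness from a short arc by complex analysis appears in [11] and in population recovery [12]. Our main lower bound uses Chebyshev moment matching, as in [13]. The same extremal property of Chebyshev polynomials produces the square root in the small-error approximate degree of OR [14].

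## 3 Problem Setup

**Notation.** Norms are Euclidean, and $C$ denotes a universal constant. Put $\operatorname{dir}(x)=x/\|x\|$, with $\operatorname{dir}(0)=0$. For $\|v\|\le1$, the *direction error* is $e(v,y)=\|y\|-\langle v,y\rangle\ge0$. Since $\langle\operatorname{dir}(x),y\rangle\ge\|x\|-\|x-y\|$, we have
$$e(\operatorname{dir}(x),y)\le2\|x-y\|.\tag{1}$$

**Problem setup.** An algorithm minimizes $F:\mathbb R^d\to\mathbb R$. In round $k$ it chooses $w_k$ and observes only $\tilde g_k=q_kg_k+\varepsilon_k$. It may be adaptive and randomized, and it knows the constants in the assumptions below.

The $\sigma$-algebra $\mathcal F_k$ contains the algorithm's random seed, all earlier rounds, $w_k$ and $q_k$. Thus $q_k$ may be chosen adversarially from the whole past, but it is fixed before the new sample is drawn. Remark 2 shows that some restriction of this kind is necessary.

## 4 Theoretical Analysis

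All proofs are in the Appendix.

**Assumption 1 (Smoothness and strong convexity).** $F$ is $c$-strongly convex, $\nabla F$ is $L$-Lipschitz, and $F(0)-F_*\le M/c$.

**Assumption 2 (Conditional moments with shrinkage).** For all $k$, $q_k\in[q,1]$ and
$$\mathbb E[g_k\mid\mathcal F_k]=\nabla F(w_k),\qquad \mathbb E[\|g_k-\nabla F(w_k)\|^2\mid\mathcal F_k]\le M,$$
$$\mathbb E[\varepsilon_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\varepsilon_k\|^2\mid\mathcal F_k]\le\rho M.$$

**Assumption 3 (I.i.d. sampling).** $g_k=g(w_k,\xi_k)$, where each $\xi_k$ has the same law and is independent of $\mathcal F_k$. This law and the measurable map $g$ are unknown.

An algorithm *reaches accuracy $\delta$* if its output satisfies $F(\hat w)-F_*\le\delta M/c$ with probability at least $3/4$. Let $T_{\rm mom}$ be the least number of queries that suffices, in every dimension, for all instances satisfying Assumptions 1–2. Define $T_{\rm iid}\le T_{\rm mom}$ in the same way under Assumptions 1–3.

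After rescaling we may take $c=M=1$ and $L=\kappa$. Throughout, $q\le1/2$, $\kappa\ge3$ and $0<\delta\le10^{-5}/\kappa$. We write
$$\Lambda=\ln(1/q),\qquad \ell=\ln(1/\delta),\qquad \Psi=\min\{\Lambda,\sqrt{\Lambda\ell}\}.$$

The upper bounds need only estimates of the gradient's direction.

**Lemma 1.** There are $K\le5\kappa\ell$ and $\theta_0,\dots,\theta_{K-1}\in(0,1)$, with $\theta_t^2\ge\delta/64$ and $\sum_t\theta_t^{-2}\le512\kappa/\delta$, that have the following property. Suppose that after any history, $B_t$ queries at any $w$ with $F(w)-F_*\le4$ yield a vector $v$ with
$$\|v\|\le1,\qquad \mathbb E\,e(v,\nabla F(w))^2\le\theta_t^2.$$
Then $\sum_tB_t$ queries reach accuracy $\delta$.

**Lemma 2.** Under Assumption 2, let $v$ be the direction of the sum of $B$ answers at $w$. Then
$$\mathbb E\,e(v,\nabla F(w))^2\le\frac{32}{B}\Big(\frac1q+\frac\rho{q^2}\Big).$$

The second estimator uses moments of small complex order, on which shrinkage has little effect. For a law $P$ on $\mathbb R^d$, define
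$$u_P(z)=\int\|x\|^z\,dP,\qquad U_P(z)=\int\|x\|^{z}\operatorname{dir}(x)\,dP,\qquad 0<\operatorname{Re}z<2.$$
The mean of $P$ is $U_P(1)$. Shrinkage multiplies both transforms by the same unknown function, which can be cancelled by cross-multiplying.

Fix $0<h\le p\le1/2$ and $\gamma\in(0,1)$, and put $\tau=\gamma^{12/h}q^{p+\pi h}$. Let $\operatorname{avg}$ denote the average over $z=p+it$ with $|t|\le h$. Let $\mathcal P$ be the set of laws with $\int\|x\|^2\,dP\le1$ and $\int\|x\|\,dP>\gamma$.

Given observations whose empirical law has transforms $\hat u,\hat U$, choose $P'\in\mathcal P$ that minimizes the convex functional
$$\mathcal J(P')=\operatorname{avg}\|\hat U\,u_{P'}-\hat u\,U_{P'}\|\tag{2}$$
to within $\tau$. Return $v=\operatorname{dir}(U_{P'}(1))$.

**Lemma 3.** Let $Y_i=q_iX_i+\varepsilon_i$ for $i\le B$, where $q_i\in[q,1]$ is $\mathcal F_i$-measurable and $\mathbb E\|\varepsilon_i\|^2\le\rho$. Suppose that, given $\mathcal F_i$, each $X_i$ has the same law $P$, with $\int\|x\|^2dP\le1$. If
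$$\max\{B^{-1/2},\rho^{p/2}\}\le\gamma\tau/20,$$
then the estimator (2) satisfies $\mathbb E\,e(v,\mathbb EX_1)^2\le20\gamma^2$.

The lower bounds use Le Cam's two-point method, with $H^2(R,R')=\int(\sqrt{dR}-\sqrt{dR'})^2$.

**Lemma 4.** Let $0<\mu\le1$ with $\mu^2>24\delta$, and fix a law for $S\in[q,1]$. Suppose that for each $m\in[-\mu,\mu]$ there are real random variables $X,\varepsilon$ with
$$\mathbb E[X\mid S]=m,\quad \operatorname{Var}(X\mid S)\le1,\quad \mathbb E[\varepsilon\mid S]=0,\quad \mathbb E[\varepsilon^2\mid S]\le\rho .$$
Let $R_m$ be the law of $SX+\varepsilon$. If $H^2(R_m,R_0)\le\beta$ for all $m$, then $T_{\rm mom}\ge1/(16\beta)$. If $X$ is independent of $S$, the same bound holds for $T_{\rm iid}$.

**Theorem 1 (Strongly Convex Objective, Conditional Moments).**
$$\frac1{C\delta}\Big(q^{-1+30\sqrt\delta}+\frac\rho{q^2}\Big)\;\le\;T_{\rm mom}\;\le\;\frac{C\kappa}\delta\Big(\frac1q+\frac\rho{q^2}\Big).$$

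For fixed $\kappa$, the two sides agree up to a constant once $\delta\le\Lambda^{-2}$. At every accuracy in our range, no algorithm can avoid a power of $1/q$ under Assumptions 1–2 alone.

**Theorem 2 (Strongly Convex Objective, I.I.D. Sampling).**

(a) For every $\rho\ge0$,
$$T_{\rm iid}\ge\frac1{C\delta}\Big(\frac1{\max\{q,\sqrt\delta\}}+\frac\rho{q^2}\Big).$$

(b) If $\rho\le q^{2+\omega}$ for some $\omega\in(0,1]$, then
$$\frac1{C\delta}\,e^{\Psi/92}\;\le\;T_{\rm iid}\;\le\;\frac{C\kappa}\delta\,e^{96\Psi/\omega}.$$

The lower bounds hold for $d=1$, even when the factors $q_k$ are i.i.d. with a known law.

By (a), the upper bound of Theorem 1 is optimal for i.i.d. samples when $\delta\le q^2$ and $\kappa$ is fixed. Part (a) also shows that the exponent $2$ in the hypothesis of (b) cannot be lowered, since $\rho=q^{2-\omega}$ forces a slowdown of order $q^{-\omega}$.

**Remark 1 (Stepsize schedules).** There is a one-dimensional quadratic instance of Assumptions 1–3, with $\rho=0$, on which SGD with any predetermined stepsizes has
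$$\mathbb E[F(w_{T+1})-F_*]\ge\frac1{2(1+4qT)}.$$
For this last-iterate criterion, which is the one used in [1], enlarging the stepsize cannot bring the price below order $1/q$.

**Remark 2 (Sample-dependent factors).** If $q_k$ may depend arbitrarily on the current sample, then no algorithm reaches any accuracy below $\frac1{24}\big(\frac{1-q}{1+q}\big)^2$, however many queries it makes.

**Comparison with full precision.** For fixed $\kappa$, full-precision optimization needs $\Theta(1/\delta)$ queries [15]. Under Assumptions 1–2, the theorem of [1] and Markov's inequality give $O((1+\rho)/(q^2\delta))$. For $\rho=0$, the slowdown factors are as follows, up to constants.

| Setting | Slowdown |
|---|---|
| Upper bound of [1] | $q^{-2}$ |
| Best algorithm, conditional moments only | $q^{-1+O(\sqrt\delta)}$ |
| Best algorithm, i.i.d. samples, $\delta\le q^2$ | $q^{-1}$ |
| Best algorithm, i.i.d. samples, $\delta\ge q^2$ | $\exp\Theta\big(\sqrt{\ln(1/q)\ln(1/\delta)}\big)$ |

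## 5 Conclusion

The factor $1/q^2$ in [1] is optimal for rounding noise and can be improved for sampling noise. Varying shrinkage factors do destroy information about i.i.d. samples, but at fixed accuracy the loss is subpolynomial in $1/q$.

The constants in the exponents of Theorem 2(b) are far apart, and we have not found the sharp one. The estimator (2) establishes a statistical limit, and we make no claim about its running time or practical value. We also leave open the optimal dependence on $\kappa$, and the exact rate at moderate accuracy when $\rho$ lies between $q^{2+o(1)}$ and $q$.

# Appendix

### Proof of Lemma 1

Let $D_t=(1-\frac1{4\kappa})^t$, and let $K$ be the first index with $4D_K\le\delta$. Then $K\le4\kappa\ln(4/\delta)+1\le5\kappa\ell$. For $t<K$ we have $D_t>\delta/4$, so summing a geometric series gives
$$\sum_{t<K}D_t^{-1/2}\le16\kappa/\sqrt\delta.\tag{3}$$
The numbers $\theta_t^2=\sqrt{\delta D_t}/32$ therefore satisfy the stated bounds.

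Start at $x_0=0$ and set $x_{t+1}=x_t-\eta_tv_t$, where $v_t$ is the direction estimated at $x_t$ and $\eta_t=\sqrt{D_t/2}/\kappa$. Write $\Delta_t=F(x_t)-F_*$ and $e_t=e(v_t,\nabla F(x_t))$. Smoothness, the bound $\|\nabla F(x_t)\|^2\ge2\Delta_t$, and $\eta_te_t\le\kappa\eta_t^2/2+e_t^2/(2\kappa)$ give
$$\Delta_{t+1}\le\Delta_t-\frac{\sqrt{D_t\Delta_t}}\kappa+\frac{D_t+e_t^2}{2\kappa}.$$
If $\Delta_t\le4D_t$, then $\sqrt{D_t\Delta_t}\ge\Delta_t/2$, and hence
$$\Delta_{t+1}-2D_{t+1}\le\Big(1-\frac1{2\kappa}\Big)(\Delta_t-2D_t)+\frac{e_t^2}{2\kappa}.$$
Put $r_t=\Delta_t/D_t$ and divide by $D_{t+1}$. Whenever $r_t\le4$,
$$(r_{t+1}-2)_+\le(r_t-2)_++\frac{e_t^2}{\kappa D_t}.$$

Let $Z=\sum_{t<K}\mathbf 1\{r_t\le4\}\,e_t^2/(\kappa D_t)$. Since $r_t\le4$ implies $\Delta_t\le4$, the hypothesis and (3) give $\mathbb EZ\le1/2$. Thus $Z\le2$ with probability at least $3/4$. On that event, induction from $r_0\le1$ gives $r_t\le4$ for all $t\le K$. In particular $\Delta_K\le\delta$. ∎

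### Proof of Lemma 2

Number the batch $1,\dots,B$, and put
$$Q_j=\sum_{i\le j}q_i,\qquad N_j=\sum_{i\le j}q_i(g_i-\nabla F(w)),\qquad a_j=qB+Q_j.$$
The sequence $a_j$ is increasing and $a_j$ is $\mathcal F_j$-measurable, so
$$\mathbb E\Big[\frac{\|N_j\|^2}{a_j^2}\,\Big|\,\mathcal F_j\Big]-\frac{\|N_{j-1}\|^2}{a_{j-1}^2}\le\frac{q_j^2}{a_j^2}\le\frac1{a_{j-1}}-\frac1{a_j}.$$
Summing gives $\mathbb E[\|N_B\|^2/a_B^2]\le1/(qB)$. Since $Q_B\ge qB$, we have $a_B\le2Q_B$, and therefore
$$\mathbb E\Big\|\frac{\sum_i\tilde g_i}{Q_B}-\nabla F(w)\Big\|^2=\mathbb E\frac{\|N_B+\sum_i\varepsilon_i\|^2}{Q_B^2}\le\frac8{qB}+\frac{2\rho}{q^2B}.$$
Now apply (1). ∎

### Proof of Lemma 3

We use two classical Poisson inequalities [16]. In each, $\phi$ is analytic near the closed region and $|\phi|\le1$ on it. For the half-plane $\operatorname{Re}z\ge p$,
$$\ln|\phi(p+h)|\le\int_{\mathbb R}\frac{h\,\ln|\phi(p+it)|}{\pi(h^2+t^2)}\,dt.\tag{4}$$
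For the strip $|\operatorname{Re}z-1|\le r$, after dropping the nonpositive contribution of the right boundary,
$$\ln|\phi(1)|\le\int_{\mathbb R}\frac{\ln|\phi(1-r+it)|}{4r\cosh(\pi t/(2r))}\,dt.\tag{5}$$

If a law has second moment at most $1$, its two transforms are analytic and bounded by $1$ on $0<\operatorname{Re}z<2$. Their restrictions to the averaging segment lie in a separable space of continuous functions. So $P'$ can be selected measurably from a fixed countable subset of $\mathcal P$.

If $P\notin\mathcal P$, then $\|\mathbb EX_1\|\le\gamma$, and every direction has error at most $2\gamma$. Assume from now on that $P\in\mathcal P$.

*Step 1: the empirical transforms nearly factor.* Define
$$f(z)=\frac1B\sum_iq_i^z,\qquad \eta=\operatorname{avg}\big(|\hat u-fu_P|+\|\hat U-fU_P\|\big).$$
Fix $z$ on the segment, and let $\varphi(x)$ be either $\|x\|^z$ or $\|x\|^z\operatorname{dir}(x)$. Then
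$$\|\varphi(x+y)-\varphi(x)\|\le4\|y\|^p.$$
Indeed, if $\|x\|\le2\|y\|$, the left side is at most $(2^p+3^p)\|y\|^p$. Otherwise the segment from $x$ to $x+y$ stays at distance at least $\|y\|$ from $0$, and there the derivative of $\varphi$ has norm at most $3\|y\|^{p-1}$.

Consequently, replacing each $Y_i$ by $q_iX_i$ changes the empirical average of $\varphi$ by at most $4\rho^{p/2}$ in $L^2$. Also $\varphi(q_iX_i)=q_i^z\varphi(X_i)$, and the terms $q_i^z(\varphi(X_i)-\int\varphi\,dP)$ are martingale differences with second moments at most $1$. Hence
$$(\mathbb E\eta^2)^{1/2}\le2(B^{-1/2}+4\rho^{p/2})\le\gamma\tau/2.$$
The event $\eta\le\tau/2$ thus has probability at least $1-\gamma^2$. We work on this event.

*Step 2: the factors cancel.* Set
$$G=\tfrac12(U_Pu_{P'}-u_PU_{P'}).$$
This function is analytic with $\|G\|\le1$ on $0<\operatorname{Re}z<2$. By the definition of $\eta$,
$$\mathcal J(P)\le\eta,\qquad 2\operatorname{avg}(|f|\,\|G\|)\le\mathcal J(P')+\eta.$$
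Since $\mathcal J(P')\le\mathcal J(P)+\tau$, we obtain
$$\operatorname{avg}(|f|\,\|G\|)\le\tau.\tag{6}$$

*Step 3: no choice of factors makes $f$ too small.* On $\operatorname{Re}z\ge p$ we have $|f(z)|\le f(p)$. Also $f(p+h)\ge q^hf(p)$ and $f(p)\ge q^p$.

Apply (4) to $f/f(p)$. The integrand is nonpositive, and the kernel is at least $1/(2\pi h)$ for $|t|\le h$. This gives $h\ln q\le\frac1\pi\operatorname{avg}\ln|f/f(p)|$, so
$$\operatorname{avg}\ln|f|\ge(p+\pi h)\ln q.$$
Together with (6) and Jensen's inequality, this yields
$$\operatorname{avg}\ln\|G\|\le\ln\tau-(p+\pi h)\ln q=\frac{12}h\ln\gamma.\tag{7}$$

*Step 4: continuation to $z=1$.* Apply (5), with $r=1-p$, to the component of $G$ along the real vector $G(1)$. For $|t|\le h\le r\le1$, the kernel is at least $1/(4\cosh(\pi/2))>1/12$. By (7),
$$\ln\|G(1)\|\le\frac h6\operatorname{avg}\ln\|G\|\le2\ln\gamma.$$
Because $u_{P'}(1)>\gamma$,
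$$\Big\|U_P(1)-\frac{u_P(1)}{u_{P'}(1)}U_{P'}(1)\Big\|=\frac{2\|G(1)\|}{u_{P'}(1)}\le2\gamma.$$
The scalar multiplying $U_{P'}(1)$ is positive, so (1) gives $e(v,\mathbb EX_1)\le4\gamma$. Off the event of Step 1 the error is at most $2$. Its second moment is therefore at most $16\gamma^2+4\gamma^2$. ∎

### Proof of Lemma 4

Define two objectives on $\mathbb R$ by
$$F_\pm'(w)=2w\mp(\mu/2-|w|)_+.$$
The slopes of $F'_\pm$ lie in $[1,3]$, the minimizers are $\pm\mu/6$, and the gap at $0$ is $\mu^2/24\in(\delta,1]$. So Assumption 1 holds, and any output with gap at most $\delta$ has the sign of the minimizer.

Draw the $q_k$ independently from the law of $S$.

- For $|w|>\mu/2$, use the exact gradient and $\varepsilon_k=0$. The two gradients agree there.
- For $|w|\le\mu/2$, use the given pair $(X,\varepsilon)$ with $m=F'_\pm(w)\in[-\mu,\mu]$.

Assumption 2 holds. When $X$ is independent of $S$, Assumption 3 holds too: take $\xi$ uniform on $(0,1)$ and let $g(w,\xi)$ be the $\xi$-quantile of the gradient's law.

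At every query the two answer laws satisfy $H^2\le4\beta$, so their affinity $\int\sqrt{dR\,dR'}$ is at least $1-2\beta$. Integrating out the answers from last to first shows that the two transcript laws have affinity $a\ge1-2\beta T$. Their total variation distance is at most $\sqrt{1-a^2}\le\sqrt{4\beta T}$. Finding the sign with probability $3/4$ in both cases requires this distance to be at least $1/2$. ∎

In the next two proofs we take $\mu=5\sqrt\delta\le1/4$. We use the standard bounds $H^2\le\chi^2$ and $H^2(R,R')\le\|R-R'\|_1$.

### Proof of Theorem 1

*Upper bound.* Apply Lemmas 1 and 2 with $B_t=\lceil32(1/q+\rho/q^2)\theta_t^{-2}\rceil$.

*Rounding term.* For $\rho>0$, take $S=q$, $X=m$ and $\varepsilon\sim N(0,\rho)$. Then $H^2(R_m,R_0)\le q^2\mu^2/(4\rho)$, so Lemma 4 gives
$$T_{\rm mom}\ge T_{\rm iid}\ge\frac{\rho}{100\,q^2\delta}.\tag{8}$$

*Sampling term.* Take $\varepsilon=0$. Let $J=\lfloor\log_2(1/q)\rfloor\ge1$ and $s_j=2^{j-J}$ for $0\le j\le J$. With $A_j=a_0+\dots+a_j$ and $A_{-1}=0$, define
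$$a_0=1,\qquad a_j=4\mu A_{j-1}\ \ (0<j<J),\qquad a_J=A_{J-1}.$$
Let $S=s_j$ with probability $p_j=2^{-j}a_j/Z$, where $Z\ge1$ normalizes the sum. Given $S=s_j$, let
$$\Pr(X=\pm\tfrac12)=\frac14\mp\frac{mA_{j-1}}{a_j},\qquad \Pr(X=\pm1)=\frac14\pm\frac{mA_j}{2a_j}.$$
These probabilities are nonnegative because $|m|\le\mu\le1/4$. The conditional mean is $m(A_j-A_{j-1})/a_j=m$, and $|X|\le1$.

For $j<J$, the observation $\pm s_j$ arises from $(S,X)=(s_j,\pm1)$ and from $(s_{j+1},\pm\frac12)$. The terms involving $m$ cancel, because
$$p_j\frac{A_j}{2a_j}=p_{j+1}\frac{A_j}{a_{j+1}}.$$
The probabilities of $\pm s_0/2$ do not involve $m$ either. Only the observations $\pm1$ are informative, and they have probabilities $p_J(\frac14\pm m)$. Hence
$$\chi^2(R_m,R_0)=8p_Jm^2,\qquad p_J\le2^{-J}(1+4\mu)^{J-1}\le2q^{1-6\mu}.$$
Lemma 4 gives $T_{\rm mom}\ge q^{-1+30\sqrt\delta}/(6400\,\delta)$. Combine this with (8). ∎

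### Proof of Theorem 2

**Part (a).** Take $\varepsilon=0$ and $r=\max\{q,2\mu\}\le1/2$. Let $S=1$ with probability $r$, and $S=r$ otherwise. Independently of $S$, let
$$\Pr(X=\pm\tfrac12)=\frac{1-r^2}2,\qquad \Pr\Big(X=\pm\frac1{2r}\Big)=\frac{r^2}2\pm rm.$$
Then $\mathbb EX=m$ and $\mathbb EX^2\le1/2$. The product $SX$ takes three magnitudes.

- The probabilities of $\pm r/2$ do not depend on $m$.
- Each of $\pm1/2$ has $R_0$-probability at least $3r/8$, which changes by at most $r|m|$ under $R_m$.
- The values $\pm1/(2r)$ have probabilities $r^3/2\pm r^2m$.

Thus $\chi^2(R_m,R_0)\le(\frac{16}3+4)rm^2\le250\,r\delta$. Lemma 4 and (8) prove (a).

**Part (b), upper bound.** If $\Lambda\le64\Psi/\omega$, Theorem 1 gives $T_{\rm iid}\le C\kappa e^\Lambda/\delta$, which suffices.

Otherwise $\Psi=\sqrt{\Lambda\ell}$. Choose
$$\gamma=\delta,\qquad h=\Psi/\Lambda<\omega/64,\qquad p=32h/\omega\in[h,1/2].$$
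Then $\ell=h\Psi$ and $\tau=q^pe^{-(12+\pi)\Psi}$. Since $\ln(20/\gamma)\le2\ell\le\Psi/32$,
$$\gamma\tau/20\ge q^pe^{-16\Psi}.$$
Moreover $\rho^{p/2}\le q^pq^{\omega p/2}=q^pe^{-16\Psi}$. The condition of Lemma 3 therefore holds with
$$B=\lceil q^{-2p}e^{32\Psi}\rceil\le2e^{96\Psi/\omega}.$$

At a point with $F(w)-F_*\le4$, we have $\mathbb E\|g(w,\xi)\|^2\le1+8\kappa\le9\kappa$. Condition on the history and apply Lemma 3 to $B$ answers at $w$, each divided by $3\sqrt\kappa$. This gives
$$\mathbb E\,e(v,\nabla F(w))^2\le180\kappa\delta^2\le\delta/64.$$
By Lemma 1, $T_{\rm iid}\le10\kappa\ell\,e^{96\Psi/\omega}$. Finally, $\ell\le1/\delta$.

**Part (b), lower bound.** If $\Lambda<46^2\ell$, then $\min\{\Lambda,\ell/2\}\ge\Psi/92$, and the claim follows from (a).

Now assume $\Lambda\ge46^2\ell$, so that $\Psi=\sqrt{\Lambda\ell}\ge46\ell$. Take $\varepsilon=0$ and $n=\lfloor\Psi/23\rfloor\ge1$.

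*The noise.* Consider the Chebyshev nodes
$$x_j=\frac\ell2+\frac\Lambda{32}\Big(1+\cos\frac{j\pi}n\Big)\in\Big[\frac\ell2,\frac\Lambda8\Big],\qquad 0\le j\le n.$$
Let $\lambda_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial for these nodes. The signs of the $\lambda_j$ alternate. The Chebyshev polynomial $\mathsf T_n$, rescaled to the interval spanned by the nodes, equals $(-1)^j$ at $x_j$. Interpolating it and using $\mathsf T_n(1+y)\le e^{n\sqrt{2y}}$ gives
$$W:=\sum_j|\lambda_j|=\mathsf T_n\Big(1+\frac{16\ell}\Lambda\Big)\le e^{n\sqrt{32\ell/\Lambda}}\le\delta^{-1/4}.$$

Add the node $x_{-1}=0$. Set $\nu_{-1}=1/(1+W)$, and $\nu_j=-\lambda_j/(1+W)$ for $j\ge0$. Then $\sum_j|\nu_j|=1$, and
$$\sum_j\nu_j\,\Pi(x_j)=0\quad\text{for every polynomial }\Pi\text{ of degree at most }n.\tag{9}$$
On the other hand, $e^{-x_j}\le\sqrt\delta$ for $j\ge0$, so
$$b:=\sum_j\nu_je^{-x_j}\ge\frac{1-W\sqrt\delta}{1+W}\ge\frac{\delta^{1/4}(1-\delta^{1/4})}2\ge\mu.$$
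For $|m|\le\mu$ we may therefore define
$$\Pr(X=\pm e^{-x_j})=\frac12\Big(|\nu_j|\pm\frac mb\,\nu_j\Big).$$
This variable has mean $m$ and satisfies $|X|\le1$.

*The factors.* Let $V$ be the sum of $n+1$ independent uniform variables on $[0,\Lambda/(n+1)]$, independent of $X$. Put $S=e^{-V}\in[q,1]$.

*Indistinguishability.* For any measurable $\phi$ with $|\phi|\le1$,
$$\int\phi\,d(R_m-R_0)=\frac mb\sum_j\nu_j\Phi(x_j),\qquad \Phi(x)=\mathbb E\,\frac{\phi(e^{-x-V})-\phi(-e^{-x-V})}2.$$
The function $\Phi$ is obtained from a function bounded by $1$ through $n+1$ moving averages of width $\Lambda/(n+1)$. Differentiating a moving average gives a difference quotient. Hence $\Phi^{(n)}$ is Lipschitz with constant $(2(n+1)/\Lambda)^{n+1}$.

On $[0,\Lambda/8]$, the degree-$n$ Taylor polynomial of $\Phi$ at $\Lambda/16$ therefore has error at most
$$\frac{(\Lambda/16)^{n+1}}{(n+1)!}\Big(\frac{2(n+1)}\Lambda\Big)^{n+1}\le\Big(\frac e8\Big)^{n+1}\le e^{-\Psi/23}.$$
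By (9), that polynomial contributes nothing to the sum. Thus $\|R_m-R_0\|_1\le e^{-\Psi/23}$. Lemma 4 and $\Psi\ge46\ell$ now give
$$T_{\rm iid}\ge\frac{e^{\Psi/23}}{16}\ge\frac{e^{\Psi/46}}{16\,\delta}.\qquad∎$$

### Proof of Remark 1

Take $F(w)=\frac12(w-1)^2$, $w_1=0$, and $g=w-1+\xi$ with $\xi\sim N(0,1)$. Let the $q_k$ be i.i.d., equal to $1$ with probability $q/(1+q)$ and to $q$ otherwise. This is the extremal law in Kantorovich's inequality, and
$$r:=\frac{(\mathbb Eq_k)^2}{\mathbb Eq_k^2}=\frac{4q}{(1+q)^2}\le1.$$
With stepsize $\alpha_k$, the error $y_k=\mathbb E(w_k-1)^2$ satisfies
$$y_{k+1}=y_k-2\alpha_ky_k\,\mathbb Eq_k+\alpha_k^2(y_k+1)\,\mathbb Eq_k^2\ge y_k-\frac{ry_k^2}{y_k+1}.$$
Hence $1/y_{k+1}\le1/y_k+r$, and $y_{T+1}\ge1/(1+4qT)$. ∎

### Proof of Remark 2

Use the objectives of Lemma 4 with $\mu=(1-q)/(1+q)$. For $|w|>\mu/2$, return the exact gradient. Otherwise let $X=F'_\pm(w)+\xi$, where $\xi$ is a uniform random sign, and apply the factor $(1-\mu)/|X|\in[q,1]$. The answer is $(1-\mu)\xi$ under both objectives, so no algorithm can determine the sign of the minimizer. ∎
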